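# The Value of Policy Monitoring: Exact Learning Equilibria in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which payoffs self-enforcing learning algorithms can achieve in an unknown ergodic stochastic game. Rewards are discounted, incentives must hold exactly after every history, and the environment may range over a continuum. The answer depends on whether players can see each other's policies. If they can, then under the usual interiority condition patient learners can approach every feasible payoff above the mixed minmax. The same is true without policy monitoring when only the rewards are unknown. When the transition probabilities are also unknown, by however small a margin, no equilibrium without policy monitoring ever uses private randomization. The limit set then consists of the feasible payoffs above the *pure* minmax, provided this set has an interior. In each case we construct equilibrium learners, for any number of players, that are nearly welfare-optimal over the limit set in every environment and after every history.

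## 1 Introduction

Suppose that several principals each deploy a reinforcement learner in an environment that none of them knows. They would like the learners to reach a good compromise, and each needs assurance that the others gain nothing by deploying a different algorithm. A profile of algorithms that gives this assurance is a learning equilibrium [Brafman and Tennenholtz, 2004].

Clifton and Riché proposed building learning equilibria that optimize a welfare function and punish deviations in a forgiving way. Their theorem concerns two players, long-run average rewards and *perfect policy monitoring*, and it assumes that suitable cooperative and punishing learners are available. They expected statistical tests to be able to replace policy monitoring, and they asked for a theory covering other payoff criteria.

These two questions are linked. Under the average criterion every finite stretch of play is free, so nobody needs a reason to take a particular exploratory step or to carry out a finite punishment. Under discounting each such step has a cost. We show that policy monitoring then has a value, and we determine it.

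1. **Unknown dynamics rule out private randomization.** Without policy monitoring, every action in an equilibrium with credible threats is determined by public information. This holds at every discount factor, whatever tests and punishments are used (Theorem 3.1).

2. **Nothing else is lost.** Patient learners can approach any feasible payoff that deterministic threats support. They can do so simultaneously across a continuum of environments, and after any number of past defections (Theorem 3.2).

3. **Unknown rewards alone cost nothing.** If the transitions are known, a punisher can be made exactly indifferent among its actions for all reward functions at once. Randomized threats are then as credible as under policy monitoring (Theorem 3.2).

For known games, Fudenberg and Maskin [1986] showed that mixed actions need not be observable, because continuation payoffs can compensate a punisher for its realized actions. We use their player-specific punishments. Dutta [1995] and Hörner et al. [2011] proved folk theorems for known stochastic games. For unknown repeated games, the closest results are those of Wiseman [2005] and Fudenberg and Yamamoto [2010], which assume finitely many candidate environments. Our solution concept is the ex post equilibrium of the latter paper, and the finite case of Theorem 3.2 is a stochastic-game counterpart of its folk theorem. Theorem 3.1 shows that this conclusion fails for the model classes usual in reinforcement learning.

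The proof of Theorem 3.1 adapts an idea of Cavounidis et al. [2025]. They apply the identity theorem to the discount factor, and find that equilibria robust to it mix only between myopically indifferent actions. Here the discount factor is known, and the environment varies. Our third result shows that analytic dependence on unknown parameters need not prevent mixing.

Carroll, and Krasikov and Lamba [2023], study ex post equilibria when the current stage game is observed and future stage games are arbitrary, so there is no fixed environment to learn. In the learning literature, Ashlagi et al. [2006] require robustness to temporary failures under average payoffs, and Tossou et al. [2019] bound the regret of learning a bargaining solution. Neither gives exact discounted incentives.

## 2 Learning equilibrium in discounted stochastic games

There are $n\ge2$ players, a finite state space $S$, and finite action sets $A_i$, with $A=\prod_iA_i$. A **model** $\theta=(P,r)$ consists of

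- transition probabilities $P(s'\mid s,a)$;
- mean rewards $r_i(s,a)\in[0,1]$.

When $a$ is played at $s$, the next state is drawn from $P(\cdot\mid s,a)$, and each player receives a Bernoulli reward $R_i$ with mean $r_i(s,a)$. These draws are independent. The principals know only that $\theta$ lies in a Borel set $K$.

States, actions and rewards are public. Each step begins with a fresh public signal, uniform on $[0,1]$, which we split into independent signals when convenient. A history $H$ lists everything observed so far, including the current state and signal. A **learning algorithm** $\sigma_i$ is a measurable map from histories to distributions on $A_i$. It may depend on $K$ and on the discount factor $\delta\in(0,1)$, but not on $\theta$. Counting time from $H$, define

$$V_i(H,\sigma;\theta)=(1-\delta)\,\mathbb E_{\sigma,\theta}\Big[\sum_{t\ge0}\delta^tR_i^t\;\Big|\;H\Big].$$

**Definition 2.1** (Policy monitoring). Policy monitoring is *perfect* if the distribution from which each player drew its action is added to the history after each step. It is *imperfect* if these distributions are not observed.

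Clifton and Riché count both visible policies and a shared random seed as perfect policy monitoring. We separate the two. A shared seed corresponds to the public signal, which is always available here.

**Definition 2.2** (Learning equilibrium). A profile $\sigma$ is a *learning equilibrium* on $K$ if

$$V_i(H,\sigma_i',\sigma_{-i};\theta)\le V_i(H,\sigma;\theta)$$

for all $\theta\in K$, all players $i$, all algorithms $\sigma_i'$ and all initial histories $H$. It is *perfect* if this holds at every history.

The deviation may be tailored to the true model. Perfection says that threats are credible.

**Definition 2.3** (Unknown dynamics). The class $K$ has *unknown dynamics* if one of the following holds.

- **(U1)** There are sets $S(s,a)\subseteq S$, each with at least two elements, such that $K$ has positive relative Lebesgue measure in the polytope $\Theta$ of all models with $P(\cdot\mid s,a)$ supported in $S(s,a)$.
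- **(U2)** For some fixed $r$, the class $K$ has positive relative measure in the polytope $\Theta$ of all models with mean rewards $r$. Moreover, for each $i$ and $s$ there are states $s^+,s^-\ne s$ with $\min_a r_i(s^+,a)>\max_a r_i(s^-,a)$.

If $|S|\ge2$, every neighborhood of every model satisfies (U1). Condition (U2) allows the rewards to be known. Its second requirement holds, for example, if each player's reward depends only on the state and takes at least three values.

A model is **ergodic** if every deterministic stationary policy $S\to A$ induces an irreducible chain. For such a model, let $F(\theta)\subseteq[0,1]^n$ be the set of long-run average payoff vectors of stationary policies $S\to\Delta(A)$. For $\bullet\in\{\mathrm{pure},\mathrm{mix}\}$, the minmax value $v_i^\bullet(\theta)$ is the number $v$ for which

$$v+h(s)=\min_{\alpha_{-i}}\max_{a_i}\Big[r_i(s,a_i,\alpha_{-i})+\sum_{s'}P(s'\mid s,a_i,\alpha_{-i})h(s')\Big],\qquad s\in S,\tag{1}$$

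has a solution $h$. Here $\alpha_{-i}$ ranges over the other players' pure actions or their independent mixed actions, respectively. Lemma A.2 shows that $v_i^\bullet$ is well defined. Put

$$E^\bullet(\theta)=\{u\in F(\theta):u_i\ge v_i^\bullet(\theta)\text{ for all }i\}.$$

For a compact set of ergodic models, $D$ denotes a common bound on the expected time to reach, or return to, any given state under any play.

## 3 Enforcement with and without policy monitoring

A **welfare function** is a continuous function $w(\theta,u)$ on $K\times[0,1]^n$ that is quasi-concave in $u$. Given continuous disagreement payoffs $V_i^d(\theta)$, this includes the utilitarian welfare $\sum_iu_i$, the egalitarian welfare $\min_i(u_i-V_i^d)$ and the Nash welfare $\prod_i(u_i-V_i^d)_+$. Table 1 shows the set over which welfare can be optimized.

| Model class | Imperfect policy monitoring | Perfect policy monitoring |
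|---|---|---|
| Finitely many models | $E^{\rm mix}$ | $E^{\rm mix}$ |
| Known transitions, unknown rewards | $E^{\rm mix}$ | $E^{\rm mix}$ |
| Unknown dynamics | $E^{\rm pure}$ | $E^{\rm mix}$ |

Table 1: Payoffs of perfect learning equilibria as $\delta\to1$, under the hypotheses of Corollary 3.3.

### 3.1 Limits of enforcement under unknown dynamics

**Theorem 3.1** (No private randomization). Suppose that $K$ has unknown dynamics and policy monitoring is imperfect. Let $\delta\in(0,1)$.

1. In every perfect learning equilibrium on $K$, the distribution $\sigma_i(H)$ is a point mass for all $i$ and $H$. Consequently, for every ergodic $\theta\in K$,
$$V_i(H,\sigma;\theta)\ge v_i^{\rm pure}(\theta)-2D(1-\delta).\tag{2}$$
2. In every learning equilibrium on $K$, perfect or not, $\sigma_i(H)$ is almost surely a point mass along the path of play, in every model of $\Theta$.

*Proof.* In Appendix A.

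A player who randomizes must be indifferent in every model of $K$. Payoffs are analytic in the model, so the indifference extends to all of $\Theta$, including models that everyone knows to be false. In one of those models the current choice has consequences that can never be offset.

By part 2, learners that privately sample from stochastic policies are not in discounted learning equilibrium on such a class, whatever hypothesis tests are attached to them.

### 3.2 Construction of exact welfare-optimal learning equilibria

The construction alternates between two kinds of play.

1. In an **agreement**, the players explore, use the data to steer their payoffs toward a target, discard the data, and repeat. All randomness comes from the public signal.

2. A defection by player $j$ starts a **punishment phase**.
   - The other players run a finite-memory learner that holds $j$ near its minmax value.
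   - Player $j$ is asked to play a fixed action.
   - After each step without a defection, the phase ends with a small probability and a new agreement begins.

Punishments of random length also appear in Yamamoto [2019]. The difficulty here is that $j$ cannot be told to best respond, since its best response depends on $\theta$. Instead, the new agreement learns what obedience cost $j$ in the last step and refunds it. When the punishers randomize unobserved, the same agreement must also leave them exactly indifferent.

**Theorem 3.2** (Forgiving and welfare-optimal learning equilibrium). Let $K$ be a compact set of ergodic models, and let $\bullet\in\{\mathrm{pure},\mathrm{mix}\}$. Assume that $E^\bullet(\theta)$ has nonempty interior for every $\theta\in K$. If $\bullet=\mathrm{mix}$, assume also one of the following:

- (a) policy monitoring is perfect;
- (b) $K$ is finite;
- (c) all models in $K$ have the same transition probabilities.

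Then for every welfare function $w$ and every $\varepsilon>0$ there is $\delta_0<1$ with the following property. For each $\delta\in(\delta_0,1)$, some perfect learning equilibrium $\sigma$ on $K$ satisfies

$$V(H,\sigma;\theta)\in E^\bullet(\theta),\qquad w\big(\theta,V(H,\sigma;\theta)\big)\ge\max_{u\in E^\bullet(\theta)}w(\theta,u)-\varepsilon\tag{3}$$

for all $\theta\in K$ and **all histories** $H$. If $\bullet=\mathrm{mix}$ and none of (a)–(c) holds, the conclusion remains true with the word "perfect" deleted.

*Proof.* In Appendix B, with case (c) completed in Appendix C.

The tolerance $\varepsilon$ applies to welfare only, and the incentive constraints are exact. Since (3) holds after every history, no sequence of defections or misleading observations pushes continuation welfare more than $\varepsilon$ below the optimum. The last sentence of the theorem shows that the loss in Theorem 3.1 comes from requiring threats to be credible.

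Case (c) needs a further idea, because compensation based on estimated rewards gives only approximate indifference. We find a change in state–action frequencies that alters the punished player's payoff, is exactly neutral for every other player, and is a *polynomial* in the unknown rewards. Polynomials have unbiased estimators, as in the theory of Bernoulli factories [Keane and O'Brien, 1994]. The change can therefore be carried out exactly in expectation from finitely many samples.

**Corollary 3.3** (Characterization). Let $K$ be a compact set of ergodic models and let $\theta\in K$. As $\delta\to1$, the set of payoffs in $\theta$ of perfect learning equilibria on $K$ converges in Hausdorff distance to

- $E^{\rm pure}(\theta)$, if $K$ has unknown dynamics and policy monitoring is imperfect;
- $E^{\rm mix}(\theta)$, if (a), (b) or (c) holds;

provided the set in question has nonempty interior throughout $K$.

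*Proof.* Theorem 3.1 and Lemma A.2 show that every limit of equilibrium payoffs lies in the stated set. Conversely, apply Theorem 3.2 to $w(\theta',u)=-\|u-u^0\|$, for each $u^0$ in a finite net of that set. ∎

The principals need not know $K$ in advance. The ergodic models for which $E^{\rm pure}$ has nonempty interior form a relatively open set. Exhaust it by compact sets $K_m$, take $\varepsilon=1/m$, and let $m$ grow slowly enough as $\delta\to1$. This gives one profile for each $\delta$. In every such model these profiles are exact equilibria for all large $\delta$, and their welfare tends to the maximum over $E^{\rm pure}$.

### 3.3 Example

Let $\theta_0$ have two states, uniform transitions, and the mean rewards of Table 2 in both states. Player 1 either cooperates or steals at one of two sites. Player 2 either cooperates or guards one site.

| | Cooperate | Guard left | Guard right |
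|---|---|---|---|
| **Cooperate** | 0.9, 0.9 | 0, 0 | 0, 0 |
| **Steal left** | 1, 0 | 0, 0 | 1, 0 |
| **Steal right** | 1, 0 | 1, 0 | 0, 0 |

Table 2: A guarding game, with $v^{\rm mix}=(1/2,0)$ and $v^{\rm pure}=(1,0)$.

Let $K$ be a small closed neighborhood of $\theta_0$. With policy monitoring, perfect learning equilibria on $K$ attain payoffs in $\theta_0$ that tend to $(0.9,0.9)$. Without policy monitoring the same is true on every finite subset of $K$ containing $\theta_0$, and on the subset where transitions are exactly uniform.

On $K$ itself, without policy monitoring, Theorem 3.1 makes the guard predictable. Player 1 can then steal successfully at every step. Any perfect learning equilibrium on $K$ must therefore pay $(1,0)$ in $\theta_0$, for every $\delta$ and however small the neighborhood.

## 4 Discussion

In a known game with patient players, continuation payoffs can replace the observation of mixed actions. We have shown that they can still do so when rewards must be learned, and that they cannot when the dynamics must be learned. The value of policy monitoring is then the gap between $E^{\rm mix}$ and $E^{\rm pure}$. A shared seed does not close this gap, since it hides nothing from the player being punished. Principals who rely on unpredictable threats need randomization that is hidden beforehand and can be verified afterward. Where deterministic threats are as strong as random ones, as in the Prisoner's Dilemma, they lose nothing by doing without it.

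The results have limits. Theorem 3.1 concerns exact ex post incentives, and makes no claim about approximate equilibria or about Bayesian equilibria under a prior. Theorem 3.2 assumes ergodicity, public rewards and a nonempty interior, and gives no useful bound on $\delta_0$. Some model classes fall outside Table 1. One is the class with unknown transitions and known rewards whose ranges overlap across all states. We do not know which minmax governs it.

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

I. Ashlagi, D. Monderer and M. Tennenholtz. Robust learning equilibrium. *UAI*, 2006.

R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence* 159, 2004.

G. Carroll. Dynamic incentives in incompletely specified environments. Working paper.

C. Cavounidis, S. Ghosh, J. Hörner, E. Solan and S. Takahashi. Blackwell equilibria in repeated games. arXiv:2501.05481, 2025.

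J. Clifton and M. Riché. Towards cooperative learning equilibrium in reinforcement learning. Working paper.

P. Dutta. A folk theorem for stochastic games. *Journal of Economic Theory* 66, 1995.

D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54, 1986.

D. Fudenberg and Y. Yamamoto. Repeated games where the payoffs and monitoring structure are unknown. *Econometrica* 78, 2010.

J. Hörner, T. Sugaya, S. Takahashi and N. Vieille. Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. *Econometrica* 79, 2011.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 1994.

I. Krasikov and R. Lamba. Uncertain repeated games. Working paper, 2023.

A. Tossou, C. Dimitrakakis, J. Rzepecki and K. Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.

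T. Wiseman. A partial folk theorem for games with unknown payoff distributions. *Econometrica* 73, 2005.

Y. Yamamoto. Stochastic games with hidden states. *Theoretical Economics* 14, 2019.

## Appendix A: Proof of Theorem 3.1

Unmarked norms are supremum norms, and $e_j$, $e_s$, $e_{s,a}$ are unit vectors. We first collect some standard facts.

In an ergodic model, no proper nonempty set of states can be kept invariant. Hence the least probability, over all play, of visiting a given state in the next $|S|$ steps is positive. This probability is continuous in $\theta$, so the bound $D$ exists on compact sets.

The *occupancy measure* of a joint strategy is $\mu(s,a)=(1-\delta)\sum_t\delta^t\Pr(S^t=s,A^t=a)$. It pays player $i$ the amount $\langle\mu,r_i\rangle$. Define

$$(L_\delta\mu)(s')=\sum_a\mu(s',a)-\delta\sum_{s,a}\mu(s,a)P(s'\mid s,a).$$

The occupancy measures from an initial distribution $\lambda$ are exactly the nonnegative solutions of $L_\delta\mu=(1-\delta)\lambda$. Each is generated by the stationary policy $\pi(a\mid s)\propto\mu(s,a)$ [Altman, 1999, Chapter 3]. Likewise, in an ergodic model $F(\theta)$ is the set of payoffs of probability vectors $\mu$ with $L_1\mu=0$.

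**Lemma A.1.** Let $\mathcal P$ be the transition matrix of a finite chain that reaches $x_0$ from every state in expected time at most $D$. If $W=f+\beta\mathcal PW$ with $0\le\beta<1$, then

$$(1-\beta)\|W\|\le\|f\|,\qquad |W(x)-W(x_0)|\le2D\|f\|.$$

*Proof.* The first bound is immediate. For the second, let $\tau$ be the hitting time of $x_0$. Then $W(x)-W(x_0)=\mathbb E\sum_{t<\tau}\beta^t[f(x_t)-(1-\beta)W(x_0)]$. ∎

**Lemma A.2.** The following hold on a compact set of ergodic models.

1. $F(\theta)$ is convex and Hausdorff continuous in $\theta$. Every discounted payoff vector is within $2D(1-\delta)$ of it.
2. Equation (1) has a solution with $v\in[0,1]$ and $\max h-\min h\le2D$. The number $v$ is unique and continuous in $\theta$.
3. If the other players use actions of type $\bullet$ at every history, player $i$ can obtain at least $v_i^\bullet-2D(1-\delta)$.

*Proof.* (1) The set $F(\theta)$ is a linear image of a polytope. The average payoff of a stationary policy is jointly continuous in the policy and the model, because its chain is irreducible. Every discounted payoff is that of a stationary policy, and Lemma A.1 compares it with that policy's average payoff.

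(2) The $\beta$-discounted version of (1) has a fixed point $W_\beta$, which is the total discounted reward of a stationary profile. By Lemma A.1, its values differ by at most $2D$. Fix a state $s_0$. A subsequential limit of $\big((1-\beta)W_\beta(s_0),\,W_\beta-W_\beta(s_0)\big)$ as $\beta\to1$ solves (1). Given solutions $(v,h)$ for $\theta$ and $(v',h')$ for $\theta'$, compare the two equations at a state maximizing $h-h'$. This gives $v\le v'+O(\|\theta-\theta'\|)$, which proves uniqueness and continuity.

(3) At each history, player $i$ picks an action with $\mathbb E[R_i^t+h(S^{t+1})]\ge v+h(S^t)$. Sum these inequalities with weights $(1-\delta)\delta^t$. ∎

*Proof of Theorem 3.1.* Fix a history $H$ with current state $s$, a player $i$, and distinct actions $a_i',a_i''$. Let $\Delta_H(\theta)$ be the payoff to $i$ from playing $a_i'$ at $H$, minus the payoff from playing $a_i''$, when all other choices follow $\sigma$. We claim that the zero set of $\Delta_H$ has measure zero in $\Theta$.

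*Analyticity.* The probability of the outcome $(s',R)$ of one step is the polynomial

$$p_\theta(s',R\mid s,a)=P(s'\mid s,a)\prod_kr_k(s,a)^{R_k}\big(1-r_k(s,a)\big)^{1-R_k}.$$

For $\theta$ in the complexification of the affine hull of $\Theta$, let

$$\Lambda(\theta)=\max_{s,a}\sum_{s',R}|p_\theta(s',R\mid s,a)|.$$

Integrate out the future public signals. The expected reward $t$ steps after $H$ is then a finite sum over paths. Each term is a reward in $\{0,1\}$, times a product of conditional action probabilities that do not depend on $\theta$, times $t+1$ factors $p_\theta$. Summing from the last step backward bounds the modulus of this polynomial by $\Lambda(\theta)^{t+1}$.

The series for $\Delta_H$ therefore converges locally uniformly on the open set $\{\Lambda<1/\delta\}$. This set contains $\Theta$, where $\Lambda=1$. So $\Delta_H$ is real analytic on a connected neighborhood of $\Theta$ in its affine hull. Such a function either vanishes identically or has a zero set of measure zero.

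*Nonvanishing under (U1).* Choose transitions that never lead to $s$. This is possible because every allowed support has at least two elements. Give player $i$ reward 1 for playing $a_i'$ at $s$, and reward 0 otherwise. In this model $\Delta_H=1-\delta$.

*Nonvanishing under (U2).* Make $s^+$ and $s^-$ absorbing. In one model, let $a_i'$ lead from $s$ to $s^+$ and let $a_i''$ lead to $s^-$. In a second model, exchange these destinations. Current rewards are the same in both. The two values of $\Delta_H$ therefore differ by at least

$$2\delta\big[\min_ar_i(s^+,a)-\max_ar_i(s^-,a)\big]>0.$$

This proves the claim.

Under imperfect policy monitoring, $V_i(H,\sigma;\theta)$ is the $\sigma_i(H)$-average of the payoffs of the individual actions. In a perfect learning equilibrium none of these exceeds the average. If $a_i'$ and $a_i''$ both had positive probability, $\Delta_H$ would vanish on $K$, contrary to the claim. Inequality (2) now follows from Lemma A.2.

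For part 2, fix a time $t$. The laws of the time-$t$ history under models in the relative interior of $\Theta$ are mutually equivalent, and they dominate the laws under the other models of $\Theta$. For each interior $\theta\in K$, player $i$ is indifferent over the support of $\sigma_i(H)$ at almost every $H$. Otherwise it would gain by switching to a best action at time $t$. By Fubini's theorem, for almost every $H$ this indifference holds for almost every $\theta\in K\cap\Theta$. The claim forces $\sigma_i(H)$ to be a point mass at every such $H$. ∎

## Appendix B: Proof of Theorem 3.2

We drop the superscript $\bullet$, and usually the argument $\theta$. All statements about $\delta\to1$ are uniform over $K$ and over histories. Fix a reference state $s_0$.

### Targets

**Lemma B.1.** There are $\gamma>0$ and a continuous map $y:K\to\mathbb R^n$ such that every point of the cube $Q(\theta)=y(\theta)+[-5\gamma,5\gamma]^n$ lies in $E(\theta)$ and has welfare at least $\max_{E(\theta)}w-\varepsilon$.

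*Proof.* Call such points good for $\theta$. They form a convex set. For each $\theta_0$, choose an interior point of $E(\theta_0)$ whose welfare strictly exceeds the threshold. By Lemma A.2, $F$ and $v$ are continuous, so $\max_{E(\theta)}w$ is upper semicontinuous. A fixed small cube around the chosen point is therefore good for all $\theta$ near $\theta_0$. Take a finite subcover of $K$, average the centers with a subordinate partition of unity, and use the smallest radius. ∎

Note that $\gamma\le1/10$. Put $y^j=y-3\gamma e_j$. Then

$$y^j+[-2\gamma,2\gamma]^n\subseteq Q,\qquad y_j^j\ge v_j+2\gamma.\tag{4}$$

Formally, an *agreement* is a rule that prescribes a pure joint action as a function of the public history since the rule started. Its *value* after a history is the discounted payoff vector if it is followed forever.

**Lemma B.2.** Let $g$ be continuous on $K$ with $g(\theta)\in F(\theta)$, and let $\varepsilon'>0$. Some agreement has value within $\varepsilon'$ of $g(\theta)$ after every history, for all $\theta\in K$ and all $\delta$ near 1.

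*Proof.* Repeat the following block, each time using only that block's data.

- Play uniformly random joint actions for $N$ steps.
- Choose $\hat\theta\in K$ nearest to the empirical model.
- For $T$ steps, play a stationary policy whose average payoff in $\hat\theta$ is $g(\hat\theta)$.

By the hitting-time bound, $\hat\theta\to\theta$ in probability as $N\to\infty$, uniformly in $\theta$ and the starting state. By uniform continuity, for large $N$ the expected long-run payoff of the chosen policy in $\theta$ is within $\varepsilon'/4$ of $g(\theta)$. For large $T$, the expected average over a block is then within $\varepsilon'/2$. The unfinished block and the discounting within blocks contribute $O((N+T)(1-\delta))$. ∎

### The punishment learner

**Lemma B.3.** For each $j$ there is a finite automaton with the following properties. Its state $x$ records the current game state $s$, and is updated using only $R_j$ and the next game state. It prescribes actions $\alpha_{-j}(x)$ of type $\bullet$. It reaches a state $x_0$ in expected time at most some $D'\ge1$ under any play. Finally, there is a function $\psi(x)$, continuous in $\theta$, such that for all $x$, $a_j$ and $\theta\in K$,

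$$r_j(s,a_j,\alpha_{-j}(x))+\mathbb E\big[\psi(x')\mid x,a_j,\alpha_{-j}(x)\big]\le\psi(x)+v_j+\gamma.\tag{5}$$

*Proof.* For a given model, take the solution $h$ of (1) and a minimizing stationary policy of the punishers. In all nearby models $\theta$, this policy satisfies

$$\mathbb E[R_j+h(s')]-h(s)\le v_j(\theta)+\gamma/4$$

at every state and against every action of $j$. Call the policy *suitable* for those models. By compactness, there is a list of $M$ policies containing a suitable one for each $\theta\in K$.

A block starts at $s_0$ and consists of $N$ rounds of $\ell$ steps. The *record* of a policy is the largest average reward that $j$ has received in a round played with that policy during the block. It is 0 if the policy has not been used. Each round uses a policy with the smallest record. After the block, the punishers wait, playing a fixed pure action, until the state is $s_0$. They then start a new block. The automaton remembers $j$'s rewards in the current block. Let $x_0$ be the start of a block, so that we may take $D'=N\ell+D$.

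Fix $\theta$ and a suitable policy. By Azuma's inequality, a round played with it has average reward above $v_j+\gamma/2$ with conditional probability at most $\epsilon_\ell$, where $\epsilon_\ell\to0$ uniformly in $\theta$ and in $j$'s play. Suppose this never happens in the block. Then any policy that produces a round above $v_j+\gamma/2$ is never chosen again, so there are at most $M$ such rounds. Hence $j$'s expected average reward in a block is at most

$$v_j+\gamma/2+M/N+N\epsilon_\ell.$$

Choose $N$ and then $\ell$ so that this is at most $v_j+3\gamma/4$ and $N\ell\gamma/4\ge D$.

Let $t(s)$ be the largest expected time to reach $s_0$ from $s$, with $t(s_0)=0$. At waiting states put $\psi=t(s)$. Within a block, let $\psi(x)$ be the maximum over $j$'s play of

$$\mathbb E\Big[\sum_{\text{rest of block}}(R_j-v_j-\gamma)+t(\text{state after the block})\Big].$$

Both expressions are maxima of finitely many continuous functions of $\theta$. Also $\psi(x_0)\le-N\ell\gamma/4+D\le0=t(s_0)$. Thus (5) follows from the Bellman inequality within a block, and from $t(s)\ge1+\mathbb E\,t(s')$ at waiting states. ∎

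Take $D'$ common to all $j$, and suppress the dependence of the automaton on $j$. Complete $\alpha_{-j}(x)$ to a profile $\alpha(x)$ with a fixed pure action for $j$. Define

$$q(x,a)=r_j(s,a)+\mathbb E[\psi(x')\mid x,a],\qquad\bar q(x)=\mathbb E_{a\sim\alpha(x)}q(x,a).$$

The refund owed to $j$ is

$$b(x)=y_j^j+\psi(x)-\bar q(x)\ge\gamma,\tag{6}$$

where the inequality follows from (4) and (5).

### The profile and its incentives

Fix constants

$$\eta=\frac{\gamma}{20D'},\qquad\kappa\ge\frac{4(1+\|b\|)}{\gamma},\tag{7}$$

where the norm is taken over $j$, $x$ and $\theta$. Put $\beta=1-(1+\kappa)(1-\delta)$.

A player *defects* if it takes an action outside the support of its prescription. Under perfect policy monitoring, it also defects if it uses any distribution other than the prescribed one. Given agreements $\mathcal A^0$ and $\mathcal A^j_{x,a}$, play proceeds as follows.

1. Start with $\mathcal A^0$. Follow the current agreement until someone defects.
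2. If $j$ is the lowest-numbered defector at a step, the next step is in phase $j$, which prescribes $\alpha(x)$. If play was already in phase $j$, the automaton continues. Otherwise it starts at $x_0$ or at a waiting state, according to the game state.
3. If $a$ is played at $x$ in phase $j$ and nobody defects, start $\mathcal A^j_{x,a}$ at the next step with probability $\kappa(1-\delta)/\delta$. Otherwise continue phase $j$.

**Lemma B.4.** Suppose that, for $\delta$ near 1, the following hold after every history within the agreements.

- (i) The value of $\mathcal A^0$ is within $\gamma$ of $y$, and that of $\mathcal A^j_{x,a}$ is within $\gamma$ of $y^j$.
- (ii) The value of $\mathcal A^j_{x,a}$ to player $j$ is within $\eta/\kappa$ of $y_j^j+b(x)/\kappa$.

Then, for $\delta$ near 1, every continuation value lies in $Q$, and no player gains from a single defection followed by obedience.

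*Proof.* Let $U^j(x,a)$ be the expected value of $\mathcal A^j_{x,a}$ when its first state is drawn from $P(\cdot\mid s,a)$. The value in phase $j$, given that $a$ is played at $x$ and nobody defects, is

$$V^j(x,a)=(1-\delta)\big[r(s,a)+\kappa U^j(x,a)\big]+\beta\,\mathbb E[V^j(x')\mid x,a],\tag{8}$$

where $V^j(x)=\mathbb E_{a\sim\alpha(x)}V^j(x,a)$.

For $k\ne j$, equation (8) expresses $V_k^j$ as a weighted average of the numbers $(r_k+\kappa U_k^j)/(1+\kappa)$. Hence

$$|V_k^j(x)-y_k|\le\gamma+1/\kappa\le5\gamma/4.\tag{9}$$

For player $j$, define $W$ by

$$V_j^j(x)=y_j^j+(1-\delta)\big[\psi(x)+W(x)\big].$$

Substituting into (8) and using (6) gives $W(x)=f(x)+\beta\,\mathbb EW(x')$, where expectations are under $\alpha(x)$ and

$$f(x)=\kappa\big(\mathbb EU_j^j(x,a)-y_j^j\big)-b(x)-(1-\beta)\,\mathbb E\psi(x').$$

By (ii), $\|f\|\le2\eta$ for $\delta$ near 1. Lemma A.1 then yields

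$$(1-\delta)\|W\|\le2\eta/\kappa,\qquad\max W-\min W\le8D'\eta,\qquad|V_j^j(x)-y_j^j|\le3\eta/\kappa.\tag{10}$$

By (4), (9), (10) and (i), all continuation values lie in $Q$.

*A defection by $i$ outside phase $i$.* By (10), this yields at most

$$(1-\delta)+y_i^i+3\eta/\kappa\le y_i^i+4\eta/\kappa.$$

In an agreement $\mathcal A^i_{x,a}$, obedience yields at least $y_i^i+(\gamma-\eta)/\kappa$, by (ii) and (6). Elsewhere it yields at least $y_i-5\gamma/4=y_i^i+7\gamma/4$. Both are larger, since $\gamma\ge20\eta$.

*A defection by $j$ in phase $j$.* The phase continues with certainty. For any action $a_j$, the gain from defecting, divided by $1-\delta$, is

$$r_j(s,a_j,\alpha_{-j}(x))-y_j^j+\delta\,\mathbb E\big[\psi(x')+W(x')\big]-\psi(x)-W(x).$$

By (4), (5) and (10), this is at most

$$-\gamma+8D'\eta+2\eta+o(1)\le-\gamma/2+o(1),$$

which is negative for $\delta$ near 1. ∎

### Completion of the proof, except in case (c)

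Define continuous targets $g^j_{x,a}$ by

$$(g^j_{x,a})_j=y_j^j+\frac{b(x)}{\kappa},\qquad(g^j_{x,a})_k=y_k+\frac{y_k-r_k(s,a)}{\kappa}\quad(k\ne j).$$

By (7) they are within $\gamma/4$ of $y^j$, so they are feasible. Apply Lemma B.2 to $y$ and to these targets, with $\varepsilon'=\eta/\kappa$. The resulting agreements satisfy (i) and (ii). Lemmas B.1 and B.4 give (3).

*The pure case and case (a).* Every one-step deviation is a defection, or a lottery between defection and obedience. By Lemma B.4 and the one-shot deviation principle, applied in each model, the profile is a perfect learning equilibrium.

*The mixed case without perfection.* Starting from an initial history, a lone deviator $i$ meets only $\mathcal A^0$, phase $i$ and the agreements $\mathcal A^i_{x,a}$. Its prescription is pure in all of them. The same argument shows that the profile is a learning equilibrium.

*Case (b).* It remains to make the punishers indifferent over the supports of their mixed actions. Regard $g^j_{x,a}$ as a point of $\mathbb R^{n|K|}$. Perturb every coordinate by $\pm\eta/(2\kappa)$. Apply Lemma B.2, with accuracy $\eta/(4\kappa)$, to each of the $2^{n|K|}$ resulting targets.

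The expected initial values of these agreements lie one in each open orthant around $g^j_{x,a}$, so their convex hull contains $g^j_{x,a}$. Let $\mathcal A^j_{x,a}$ begin with the corresponding public lottery among them. Conditions (i) and (ii) still hold, and now $U^j(x,a)=g^j_{x,a}$ in every model. For $k\ne j$ we get $(r_k+\kappa U_k^j)/(1+\kappa)=y_k$, so (8) gives $V_k^j(x,a)=y_k$ for every $a$. No one-step deviation is profitable. ∎

## Appendix C: Exact indifference under unknown rewards

We now prove case (c). Since $P$ is fixed, we identify a model with $r$. Keep $y$, $\gamma$, the automata and $\eta$ from Appendix B, and take $\mathcal A^0$ from Lemma B.2. We will choose $\kappa$ and agreements $\mathcal A^j_{x,a}$ that satisfy (i) and (ii), and for which $V_k^j(x,a)$ does not depend on $a$ when $k\ne j$. Lemma B.4 and the one-shot deviation principle then finish the proof.

### Implementing a polynomial occupancy measure

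Let $\mathbf k$ be the array of success counts from $N$ independent draws of each reward coordinate. A polynomial $f(r)$ of degree at most $N$ in each variable has a unique representation

$$f(r)=\mathbb E_r\hat f(\mathbf k).$$

The numbers $\hat f(\mathbf k)$ are its Bernstein coefficients. They depend linearly on $f$, and increasing $N$ replaces them by convex combinations of the old ones.

**Lemma C.1.** Fix $N$ and $c\in(0,1)$. The following holds for all $\delta$ near 1. Let $\lambda\in\Delta(S)$, and let $\nu(r)\in\mathbb R^{S\times A}$ be a polynomial of degree at most $N$ in each variable. Suppose that $L_\delta\nu(r)=(1-\delta)\lambda$ identically, and that all entries of $\hat\nu$ are at least $c$. Then some agreement, started from $\lambda$, has occupancy measure exactly $\nu(r)$ for every $r$. After every history, its value to each player $i$ is $\langle\nu(r),r_i\rangle+O(1-\delta)$, with a constant depending only on $N$, $c$ and $P$.

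*Proof.* Play uniformly until the state is $s_0$, and then repeat a cycle with two stages.

*Sampling.* Play uniformly until every pair $(s,a)$ has been tried $N$ times in this stage and the state is again $s_0$. Let $C_N<\infty$ be the expected duration. Compute $\mathbf k$ from the first $N$ reward vectors at each pair. The states and actions of this stage do not depend on rewards, so they are independent of $\mathbf k$.

*Delivery.* Play the stationary policy of an occupancy measure $\mu_{\mathbf k}$ from $s_0$, to be chosen below. Fix $T>\max(D,C_N/c)$. Let $\phi=\mathbb E\,\delta^{\tau_1}$, where $\tau_1$ is the policy's first return time to $s_0$. Jensen's inequality gives $\delta^T\le\phi\le\delta$. At each return to $s_0$, end the stage with probability

$$p=\frac{\delta^T(1-\phi)}{\phi(1-\delta^T)}\in[\delta^T/T,\,1].$$

The duration $\tau$ of the stage satisfies

$$\mathbb E\,\delta^\tau=\frac{p\phi}{1-(1-p)\phi}=\delta^T,$$

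whatever the policy. By the strong Markov property, the stage contributes occupancy $(1-\delta^T)\mu_{\mathbf k}$, measured from its start.

Let $\omega_0$ and $\omega_1$ be the occupancies of the initial trip and of one sampling stage. Write their masses as $1-\rho_0$ and $1-\rho_1$. Summing over cycles, the agreement has occupancy

$$\omega+(1-|\omega|)\,\mathbb E_r\mu_{\mathbf k},\qquad\omega=\omega_0+\frac{\rho_0\,\omega_1}{1-\rho_1\delta^T},\tag{11}$$

where $|\omega|$ is the mass of $\omega$. The vector $\omega$ depends neither on $r$ nor on the choice of the $\mu_{\mathbf k}$. For $\delta$ near 1,

$$|\omega|\le D(1-\delta)+C_N\frac{1-\delta}{1-\delta^T}<c.$$

Since (11) is an occupancy measure from $\lambda$ for any choice of the $\mu_{\mathbf k}$, we have

$$L_\delta\omega+(1-|\omega|)(1-\delta)e_{s_0}=(1-\delta)\lambda.$$

Uniqueness of Bernstein coefficients gives $L_\delta\hat\nu(\mathbf k)=(1-\delta)\lambda$. Therefore

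$$\mu_{\mathbf k}=\frac{\hat\nu(\mathbf k)-\omega}{1-|\omega|}$$

is nonnegative and satisfies $L_\delta\mu_{\mathbf k}=(1-\delta)e_{s_0}$. It is thus an occupancy measure from $s_0$. With this choice, (11) equals $\nu(r)$.

Since $p\ge\delta^T/T$, the expected time until the next cycle begins is bounded uniformly over histories and over $\delta$ near 1. All continuation values, including the initial one, are therefore within $O(1-\delta)$ of the value at the start of a cycle. ∎

### A polynomial direction that is neutral for the punishers

For $\delta\le1$, consider the linear map

$$B_\delta\mu=\Big(\sum_{s,a}\mu(s,a),\ \big((L_\delta\mu)(s')\big)_{s'\ne s_0}\Big).$$

The map $B_1$ is onto. Indeed, a linear relation among its rows gives a constant $c$ and a function $f$ with $f(s_0)=0$ such that

$$c+f(s)-\sum_{s'}P(s'\mid s,a)f(s')=0\qquad\text{for all }s,a.$$

Averaging against an invariant distribution gives $c=0$. Irreducibility then gives $f=0$.

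Consequently, the following objects are continuous in $\delta$ at $\delta=1$:

- the orthogonal projection onto $\mathcal M_\delta=\{\mu:B_\delta\mu=(1,0)\}$;
- the orthogonal projection $\Pi_\delta$ onto $\ker B_\delta$;
- for $s\ne s_0$, the least-squares solution $\zeta_s^\delta$ of minimal length to $B_\delta\zeta=(0,e_s)$, with $\zeta_{s_0}^\delta=0$.

The coordinates of $L_\delta\mu$ sum to $1-\delta$ times the sum of the entries of $\mu$. Hence

$$L_\delta\mu=(1-\delta)e_{s_0}\ \text{ on }\mathcal M_\delta,\qquad L_\delta\Pi_\delta=0,\qquad L_\delta\zeta_s^\delta=e_s-e_{s_0}.\tag{12}$$

Fix $j$. Let $\Gamma_\delta(r)$ be the $n\times n$ matrix with entries $\langle r_i,\Pi_\delta r_k\rangle$, and define

$$z_\delta(r)=\sum_k\big(\operatorname{adj}\Gamma_\delta(r)\big)_{jk}\,\Pi_\delta r_k.$$

This is a polynomial in $r$. For every $r$ it satisfies

$$L_\delta z_\delta=0,\qquad\langle z_\delta,r_k\rangle=0\quad(k\ne j),\qquad\langle z_\delta,r_j\rangle=\det\Gamma_\delta.\tag{13}$$

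For $r\in K$, the set $F(r)$ has nonempty interior, so the payoff map from $\ker B_1$ to $\mathbb R^n$ is onto. The vectors $\Pi_1r_i$ are thus linearly independent, and $\det\Gamma_1>0$ on $K$.

### The agreements

The following choices are made in order.

**Step 1: corrections.** By the Stone–Weierstrass theorem, choose polynomials $\varphi_{x,a}(r)$ such that, on $K$,

$$\Big|\langle\zeta_s^1,r_j\rangle+\varphi_{x,a}\det\Gamma_1-\big[\psi(x)+q(x,a)-\bar q(x)\big]\Big|\le\eta/5.$$

Put

$$\chi_{x,a}=\zeta_s^\delta+\varphi_{x,a}z_\delta,\qquad\chi_x=\mathbb E_{a\sim\alpha(x)}\chi_{x,a},\qquad d_{x,a}=\chi_{x,a}-e_{s,a}-\beta\,\mathbb E[\chi_{x'}\mid x,a].$$

For $\delta$ near 1, $\langle\chi_{x,a},r_j\rangle$ is within $\eta/4$ of $\psi(x)+q(x,a)-\bar q(x)$. Averaging over $a$ shows that $\langle\chi_x,r_j\rangle$ is within $\eta/4$ of $\psi(x)$. By the definition of $q$, for any fixed $\kappa$,

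$$\big|\langle d_{x,a},r_j\rangle-[\psi(x)-\bar q(x)]\big|\le\eta/2+o(1).\tag{14}$$

The law of $x'$ given $(x,a)$ is affine in $r$, so $d_{x,a}$ is a polynomial. Its degree is bounded, and $\|\hat d_{x,a}(\mathbf k)\|_1\le C$ for some constant $C$. Both bounds are uniform in $j$, in $\delta$ near 1 and in $\beta\in[0,1]$. In particular, they do not depend on $\kappa$.

**Step 2: the constant $\kappa$.** Let $\mu^{\rm u}$ be the invariant state–action distribution of uniform play, and put $c_0=\gamma\min_{s,a}\mu^{\rm u}(s,a)>0$. Choose $\kappa$ satisfying (7) and $\kappa\ge4(C+1)/c_0$.

**Step 3: a baseline.** Let $u$ be the average payoff of uniform play. For $r\in K$, the vector $(y^j-\gamma u)/(1-\gamma)$ is within $2\gamma$ of $y^j$, so it is feasible by (4). Mix an invariant distribution attaining it with $\mu^{\rm u}$, using weights $1-\gamma$ and $\gamma$. This gives $\mu(r)\in\mathcal M_1$ with payoff $y^j(r)$ and all entries at least $c_0$.

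Let $\tilde r(\mathbf k)$ be a point of $K$ nearest to $\mathbf k/N$. Let $\hat m(\mathbf k)$ be the projection of $\mu(\tilde r(\mathbf k))$ onto $\mathcal M_\delta$, and put $m(r)=\mathbb E_r\hat m(\mathbf k)$. We have

$$|\langle\mu(\tilde r),r_i\rangle-y_i^j(\tilde r)|\le\|\tilde r-r\|,$$

and $\tilde r\to r$ in probability, uniformly on $K$, as $N\to\infty$. So for large $N$, and then for $\delta$ near 1, each $\hat m(\mathbf k)$ is a probability vector with entries at least $c_0/2$, and

$$|\langle m,r_i\rangle-y_i^j|\le\frac{\eta}{4(1+\kappa)}\qquad\text{on }K,\text{ for all }i.\tag{15}$$

We also take $N$ at least as large as the degrees of the $d_{x,a}$.

**Step 4: the occupancy measures.** Define

$$\nu_{x,a}=m+\frac{m+d_{x,a}}{\kappa}.$$

Its Bernstein coefficients have entries at least $c_0/2-C/\kappa\ge c_0/4$. Write $\lambda=P(\cdot\mid s,a)$. By (12) and (13),

$$\begin{aligned}\kappa L_\delta\nu_{x,a}&=(1+\kappa)(1-\delta)e_{s_0}+(e_s-e_{s_0})-(e_s-\delta\lambda)-\beta(\lambda-e_{s_0})\\&=(\delta-\beta)\lambda=\kappa(1-\delta)\lambda.\end{aligned}$$

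Lemma C.1 therefore supplies an agreement $\mathcal A^j_{x,a}$ whose occupancy measure from $\lambda$ is $\nu_{x,a}$.

### Verification

We have $\|\nu_{x,a}-m\|_1\le(C+1)/\kappa\le\gamma/4$. Together with (15) and Lemma C.1, this gives (i). Next,

$$\kappa\big(\langle\nu_{x,a},r_j\rangle-y_j^j\big)=(1+\kappa)\big(\langle m,r_j\rangle-y_j^j\big)+y_j^j+\langle d_{x,a},r_j\rangle.$$

By (6), (14) and (15), the right side is within $3\eta/4+o(1)$ of $b(x)$. With Lemma C.1, this gives (ii).

Finally, let $O_{x,a}$ be the occupancy measure of the whole profile from a step of phase $j$ at which $a$ is played at $x$ and nobody defects. Let $O_x$ be its average under $\alpha(x)$. As in (8),

$$O_{x,a}=(1-\delta)\big(e_{s,a}+\kappa\nu_{x,a}\big)+\beta\,\mathbb E[O_{x'}\mid x,a].$$

This system has a unique solution, because $\beta<1$. Substitution shows that the solution is

$$O_{x,a}=m+(1-\delta)\chi_{x,a}.$$

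By (13), every punisher $k\ne j$ therefore receives

$$V_k^j(x,a)=\big\langle m+(1-\delta)\zeta_s^\delta,\ r_k\big\rangle,$$

which does not depend on $a$. The punishers are exactly indifferent for every reward function. This proves case (c) and completes the proof of Theorem 3.2. ∎
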